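# Multiresolution stability of constrained penalized splines

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Cone projection; convex regression; monotone regression; multiresolution norm; spatial adaptation; varying coefficient model.

*MSC 2020:* Primary 62G08; secondary 62G20, 41A15.

**Abstract:** Shape restrictions appear to make penalized splines insensitive to their tuning parameters. We prove a stability theorem that accounts for this. Several functions are fitted jointly on equally spaced knots, each with a constraint of its own order, under a difference penalty of at least that order. If the Gram matrix is banded, well conditioned and of bounded variation, with positive definite row sums, the fit is Lipschitz in the multiresolution norm. The constant does not depend on the number of knots or the penalty parameter. The corresponding statement for the maximum norm is false. In the varying coefficient model with a regular random design and sub-exponential errors, it follows that every fit in a wide undersmoothing range adapts to the local smoothness of each correctly constrained coefficient, up to the order of its constraint. This holds at all interior points at once, whether or not the constraints bind. For monotone and convex coefficients and normal errors, the bound is within a factor of order $\sqrt{\log n}$ of a two-point lower bound at the true function.

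## 1. INTRODUCTION AND BACKGROUND

Suppose that the observations follow the varying coefficient model of Hastie & Tibshirani (1993),

$$y_i=\sum_{j=1}^p x_{ij}\beta_j(u_i)+\epsilon_i,\qquad u_i\in[0,1],\quad i=1,\ldots,n,\tag{1}$$

and that the shapes of some of the $\beta_j$ are known. Scatterplot smoothing and the partial linear model are special cases. A function is called *$r$-convex* if its divided differences of order $r$ are nonnegative, so that $r=1$ means nondecreasing and $r=2$ means convex.

Meyer (2008) observed that shape restrictions make regression splines insensitive to the knots. Meyer (2012) imposed such restrictions on the P-splines of Eilers & Marx (1996), found the same insensitivity to the penalty, and showed how to fit (1) with one cone projection. Her convergence rates concern a single function, with the knots and penalty tuned as for an unconstrained spline. They leave open whether this tuning is needed. They also leave open whether a rough coefficient spoils the estimate of a smooth one, a problem that led Fan & Zhang (1999) to a two-step method for unconstrained coefficients.

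One line of work obtains rates from Lipschitz bounds in the maximum norm. Shen & Wang (2011) treated monotone P-splines with a first-order penalty, and Lebair, Shen, & Wang (2013) treated convex P-splines with a second-order penalty. Lebair & Shen (2018) covered unpenalized splines with a constraint of any order, using the theorem of Shadrin (2001). These results concern a single function. They give optimal rates when the number of knots is matched to its smoothness, because the maximum norm of the binned noise grows with the number of knots.

A second line concerns estimators without tuning parameters. Dümbgen, Freitag, & Jongbloed (2004) obtained uniform rates for concave regression. Dümbgen, Rufibach, & Wellner (2007) bounded the integrated error of a convex density estimator by that of the empirical distribution. Balabdaoui & Wellner (2007) describe the obstacles to treating higher orders. The closest result to ours is that of Yang & Barber (2019), who showed that isotonic regression is a contraction in a sliding-window norm and deduced locally adaptive error bounds. The same norm appears in the multiresolution criterion of Davies & Kovac (2001). The passage from local averages to pointwise bounds under a shape restriction is also used by Dümbgen (2003).

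We prove a Lipschitz bound in this norm for constraints of every order, with any penalty parameter, and for several correlated functions whose constraints have different orders. It is stated in Section 2. Section 3 gives the statistical consequences. Section 4 gives a lower bound and shows that the maximum norm cannot be used in this generality. Examples are in Section 5, and the main proof is in the appendix.

## 2. THE STABILITY THEOREM

Let $B_1,\ldots,B_N$, $N=k+w$, be the B-splines of degree $w$ on knots with spacing $1/k$, extended beyond $[0,1]$. Write $\theta_{jl}$ for the coefficient of $B_l$ in the $j$th function, and let $(\Delta v)_l=v_{l+1}-v_l$. The estimator $\hat\beta_j=\sum_l\hat\theta_{jl}B_l$ minimizes

$$\sum_{i=1}^n\Big[y_i-\sum_{j,l}x_{ij}\theta_{jl}B_l(u_i)\Big]^2+\lambda\sum_{j=1}^p\|\Delta^q\theta_j\|^2\tag{2}$$

over a nonempty polyhedron

$$\mathcal C=\{\theta:\ (\Delta^{r_j}\theta_j)_l\in T_{jl}\ \text{ for all } j,l\},\qquad 1\le r_j\le q.$$

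Each $T_{jl}$ is a closed interval, possibly unbounded or a single point. We also allow $\mathcal C$ to include linear inequalities that involve only the first $w$ and last $w$ values of $l$.

If $w\ge r_j$, the choice $T_{jl}=[0,\infty)$ makes $\hat\beta_j$ $r_j$-convex. For monotone quadratic and convex cubic splines, these are exactly Meyer's constraints. Other choices give unrestricted, constant, or monotone and convex functions, and sigmoidal functions with a known inflection point.

Multiplying (2) by $k/n$ and dropping a constant gives $\theta^t(\hat K+\tau D^tD)\theta-2\hat z^t\theta$. Here $D$ applies $\Delta^q$ to each component, $\tau=\lambda k/n$, and

$$\hat K_{ll'}=\frac kn\sum_iB_l(u_i)B_{l'}(u_i)x_ix_i^t,\qquad \hat z_l=\frac kn\sum_iB_l(u_i)x_iy_i .$$

We therefore study the map

$$\Pi(z)=\arg\min_{\theta\in\mathcal C}\ \{\theta^t(K+\tau D^tD)\theta-2z^t\theta\}$$

for a symmetric matrix $K$ with $p\times p$ blocks. Write $\|\cdot\|_{BV}$ for the maximum norm plus the total variation. The conditions on $K$ are, for a constant $\kappa$:

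(K1) $K_{ll'}=0$ for $|l-l'|>w$, and the eigenvalues of $K$ lie in $[1/\kappa,\kappa]$.

(K2) Each block diagonal $l\mapsto K_{l,l+i}$ has $BV$ norm at most $\kappa$.

(K3) The row sums $A_l=\sum_{l'}K_{ll'}$ satisfy $v^tA_lv\ge|v|^2/\kappa$ for all $v\in\mathbb R^p$.

The *multiresolution norm* is

$$\|z\|_M=\max_j\ \max_I\ |I|^{-1/2}\Big|\sum_{l\in I}z_{jl}\Big|,$$

where $I$ runs over intervals of indices. It satisfies $\|z\|_\infty\le\|z\|_M\le\|z\|$. For standard white noise it is of order $\sqrt{\log N}$, like the maximum norm, but it controls the averages at every scale.

**Theorem 1.** *Assume (K1)–(K3) and $1\le r_j\le q$. There is a constant $C$, depending only on $p,q,w$ and $\kappa$, such that for every $N$, every $\tau\ge0$, every $\mathcal C$ as above and all $z,z'$,*

$$\|\Pi(z)-\Pi(z')\|_M\le C\|z-z'\|_M,\qquad \|\Pi(z)-\Pi(z')\|_\infty\le C\,b_\tau^{-1/2}\|z-z'\|_M,$$

*where $b_\tau=\min\{N,\max(1,\tau^{1/(2q)})\}$.*

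The idea of the proof is as follows. By duality, it suffices to write the response to a normalized indicator function, on any face of $\mathcal C$, as an absolutely summable combination of normalized indicators. We cut the index set into blocks that are just long enough for every component to be flexible. Disturbances then decay geometrically from block to block. Within a block, some component is nearly a piecewise polynomial with few pieces. That component can be treated as data for the others, which permits induction on $p$.

## 3. CONVERGENCE RATES WITHOUT TUNING

Let $p,q,w$ be fixed, with $r_j\le\min(q,w)$, and put $\delta_n=(\log n/n)^{1/2}$. The bandwidth of the fit is

$$h=\min\big\{1,\ k^{-1}\max(1,\tau^{1/(2q)})\big\}.$$

For a function $f:[0,1]\to\mathbb R^p$, let $\|f\|_M=\max_j\sup_I|I|^{-1/2}|\int_If_j|$, where $I$ now runs over subintervals of $[0,1]$. The assumptions are

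(A1) The triples $(u_i,x_i,\epsilon_i)$ are *iid*, $x_i$ is bounded, and $u_i$ has a bounded density $f_U$. The matrix $\Gamma(u)=f_U(u)E(x_ix_i^t\mid u_i=u)$ has bounded variation, and its eigenvalues are bounded away from zero.

(A2) $E(\epsilon_i\mid u_i,x_i)=0$ and $E(e^{|\epsilon_i|/\sigma}\mid u_i,x_i)\le2$ for some $\sigma>0$.

We also need *either*

(B1) $k\le c\,(n/\log n)^{1/2}$, or

(B2) $k\le c\,n/\log n$, and each coefficient is constrained to be $r_j$-convex, $r_j$-concave or constant.

Here $c>0$ is a small constant that depends only on $p,q,w$ and the bounds in (A1).

The first result covers every penalty, and the shape restrictions need not be true. Let $\beta^0$ be the fit (2) to the noiseless responses $x_i^t\beta(u_i)$.

**Theorem 2.** *Assume (A1) and (A2). For large $n$, with probability at least $1-1/n$, simultaneously for all $k$ satisfying (B1), all $\lambda\ge0$ and all $\mathcal C$,*

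$$\|\hat\beta-\beta^0\|_M\le C\delta_n,\qquad \sup_{u\in[0,1]}|\hat\beta(u)-\beta^0(u)|\le C\Big(\frac{\log n}{nh}\Big)^{1/2}.$$

The second bound has the usual order for an unconstrained smoother with bandwidth $h$. The first does not deteriorate as $h$ decreases, and this is the source of the insensitivity to tuning.

To compare the fit with the true $\beta$, let each coefficient be declared $r_j$-convex, $r_j$-concave, constant (with $r_j=1$) or unrestricted. Take $T_{jl}$ to be $[0,\infty)$, $(-\infty,0]$, $\{0\}$ or $\mathbb R$ accordingly, with no further inequalities. We assume

(A3) Each $\beta_j$ has a measurable extension to $[-1,2]$ with its declared shape, such that $|\beta_j|\le L$ and $|\beta_j(u)-\beta_j(v)|\le L|u-v|^\alpha$, for some $\alpha\in[0,1]$.

The value $\alpha=0$ allows jumps. A monotone function, or a Lipschitz convex function, can always be extended in this way. Let $E_r(f;u,\rho)$ be the error of best uniform approximation of $f$ on $[u-\rho,u+\rho]$ by polynomials of degree less than $r$.

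**Theorem 3.** *Assume (A1)–(A3), and let $h_n=L'(\log n/n)^{1/(2\alpha+1)}$ for a fixed $L'$. For large $n$, the following holds with probability at least $1-1/n$, simultaneously for all $(k,\lambda)$ that satisfy $h\le h_n$ and either (B1) or (B2). First, $\|\hat\beta-\beta\|_M\le C\delta_n$. Second, for every constrained coefficient $j$ and every $u\in(0,1)$,*

$$|\hat\beta_j(u)-\beta_j(u)|\le C\inf_{0<\rho\le\min(u,1-u)}\Big\{E_{r_j}(\beta_j;u,\rho)+\Big(\frac{\log n}{n\rho}\Big)^{1/2}\Big\}.\tag{3}$$

*The constant $C$ depends only on $p,q,w,L'$ and the constants in (A1)–(A3).*

The right side of (3) is the best balance of bias and noise for $\beta_j$ alone at the point $u$. It does not involve $k$, $\lambda$ or the local behaviour of the other coefficients. Because the statement is simultaneous, $k$ and $\lambda$ may be chosen from the data within the stated range, for example by generalized cross-validation.

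**Lemma 1.** *If $v$ is $r$-convex on $W=[u-\rho,u+\rho]$, then $|v(u)|\le C_r\,\rho^{-1}\sup_{I\subset W}|\int_Iv|$.*

*Proof.* The function $v$ changes sign at most $r$ times, so $\int_W|v|\le(r+1)\sup_I|\int_Iv|$. Choose $t_1<\cdots<t_r<u<t_{r+1}$ in $W$ with $|v(t_i)|\le C\rho^{-1}\int_W|v|$, separated from one another and from $u$ by a fixed multiple of $\rho$. The divided differences at $(t_1,\ldots,t_r,u)$ and at $(t_2,\ldots,t_r,u,t_{r+1})$ are both nonnegative. The coefficient of $v(u)$ is positive in the first and negative in the second, and all coefficients are of order $\rho^{-r}$. This bounds $v(u)$ on both sides. ■

*Proof of Theorem 2.* We write $\lesssim$ for inequality up to a constant. Take $K=E\hat K$, so that $K_{ll'}=k\int_0^1B_lB_{l'}\Gamma$. Conditions (K1) and (K3) follow from (A1) and the stability of the B-spline basis. Each diagonal of $K$ is a moving average of $\Gamma1_{[0,1]}$, which gives (K2).

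Put $\Xi=\hat K-K$ and $\eta=k^{1/2}\delta_n$. For an index interval $I$, the functions $\sum_{l\in I}B_l$ and $\sum_{l\in I}B_lB_{l+i}$ are bounded by one and have support of length $O(|I|/k)$. Since $k\le n/\log n$, Bernstein's inequality and a union bound over $I$ and $k$ give an event of probability at least $1-1/(2n)$ on which the following have multiresolution norm $O(\eta)$: every entry sequence of every block diagonal of $\Xi$, and the sequence $(k/n)\sum_iB_l(u_i)x_i\epsilon_i$. On this event,

$$\|\Xi v\|_M\lesssim\eta\min\{\|v\|_{BV},\ k^{1/2}\|v\|_\infty\}.\tag{4}$$

The first bound follows by summation by parts. The second holds because each entry of $\Xi$ is $O(\eta)$, which also makes $\hat K$ positive definite when $c$ is small.

The variational inequality for $\hat\theta$ states that

$$\hat\theta=\Pi(\hat z-\Xi\hat\theta).\tag{5}$$

The noiseless coefficients $\theta^0$ satisfy the analogous identity. For $e=\hat\theta-\theta^0$, Theorem 1 and (4) give

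$$\|e\|_M+(kh)^{1/2}\|e\|_\infty\lesssim\eta+\eta k^{1/2}\|e\|_M .$$

Under (B1) we have $\eta k^{1/2}\le c$, so the last term can be absorbed.

Finally, any spline $s=\sum_le_lB_l$ satisfies $\|s\|_\infty\le\|e\|_\infty$ and

$$\|s\|_M\lesssim k^{-1/2}\|e\|_M.\tag{6}$$

Indeed, $\int_IB_l=1/k$ on an interval of at most $k|I|$ indices. The other nonzero integrals are bounded in number, and each is at most $\min(|I|,1/k)\le(|I|/k)^{1/2}$. ■

*Proof of Theorem 3.* We construct a feasible vector $\bar\theta$ that nearly satisfies the normal equations. Take a smooth symmetric density on $[-1,1]$, rescale it to $[-h_n,h_n]$, and convolve it with the uniform density on $[-1/(2k),1/(2k)]$. Call the result $W$. With $t_l$ the centre of $B_l$, set

$$\bar\theta_l=\int W(t_l-s)\beta(s)\,ds,\qquad \bar\beta=\sum_l\bar\theta_lB_l.$$

By (A3), $\bar\theta\in\mathcal C$. It does not depend on $\lambda$.

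*Approximation error.* Continue the B-splines over the whole line. The kernel $P(u,s)=\sum_lB_l(u)W(t_l-s)$ is supported in $|u-s|\lesssim h_n$ and integrates to one in each variable. Hence $\int_a^{a'}(\bar\beta-\beta)=F_\beta(a')-F_\beta(a)$, where

$$F_\beta(a)=\iint P(u,s)\beta(s)\,(1\{u<a\}-1\{s<a\})\,du\,ds.$$

If $\beta$ is constant, then $F_\beta$ is constant, and it vanishes at $t_l$ by symmetry. We may therefore subtract $\beta(a)$ from $\beta(s)$, which gives $|F_\beta(a)|\lesssim h_n^{1+\alpha}$. Also $|\bar\beta-\beta|\lesssim h_n^\alpha$. Thus $|\int_I(\bar\beta-\beta)|\lesssim h_n^\alpha\min(|I|,h_n)$, and

$$\|\bar\beta-\beta\|_M\lesssim h_n^{\alpha+1/2}\lesssim\delta_n.\tag{7}$$

*Residuals.* The mean of $\sum_{l\in I}(\hat z-\hat K\bar\theta)_l$ is $k\int_0^1(\sum_{l\in I}B_l)\Gamma(\beta-\bar\beta)$. The factor $(\sum_{l\in I}B_l)\Gamma$ has bounded variation, so integration by parts and (7) bound this mean by $C\eta|I|^{1/2}$. Bernstein's inequality applies to the centred sum as before. Outside a further event of probability $1/(2n)$, we have $\|\hat z-\hat K\bar\theta\|_M\lesssim\eta$ for all admissible $k$.

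*Penalty.* Put $b=kh_n\ge1$. Then $\tau\le b^{2q}$, and $|\Delta^i\bar\theta|\lesssim b^{-i}h_n^\alpha$ for $1\le i\le2q$. Use a smooth cutoff at scale $b$ to write $D\bar\theta=v_1+v_2$, where $v_1$ tapers to zero at both ends and $v_2$ is supported within $O(b)$ of the ends.

The entries of $\tau D^tv_1$ are $O(h_n^\alpha)$, and its sums over intervals telescope to $O(bh_n^\alpha)$. Hence $\|\tau D^tv_1\|_M\lesssim b^{1/2}h_n^\alpha\lesssim\eta$.

Adding $\tau D^tv_2$ to the argument of $\Pi$ changes its value by some vector $d$. The two variational inequalities give $d^t(K+\tau D^tD)d\le\tau v_2^tDd$. Hence $\|d\|_M\le\|d\|\lesssim\tau^{1/2}\|v_2\|\lesssim\eta$.

*Conclusion.* Since $\bar\theta\in\mathcal C$, we have $\bar\theta=\Pi(K\bar\theta+\tau D^tD\bar\theta)$. With $e=\hat\theta-\bar\theta$, the argument in (5) differs from this argument by

$$(\hat z-\hat K\bar\theta)-\Xi e-\tau D^t(v_1+v_2).$$

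Theorem 1 and the preceding bounds give $\|e\|_M\le C\eta+C_1\|\Xi e\|_M$, where $C_1$ is the constant of Theorem 1. Under (B1), the last term is absorbed using (4). Under (B2), each component of $\hat\theta$ and $\bar\theta$ has at most $r_j$ monotone pieces. Then $\|e\|_{BV}\lesssim L+\|e\|_M$, and the term is absorbed using (4) and $\eta\le c^{1/2}$.

Thus $\|e\|_M\lesssim\eta$, and the first assertion follows from (6) and (7). For (3), apply Lemma 1 to $\pm(\hat\beta_j-\pi)$, where $\pi$ is the best polynomial approximation of $\beta_j$ on $[u-\rho,u+\rho]$. ■

## 4. SHARPNESS

Let $R_n(u)$ be the infimum in (3) with $\log n$ replaced by one. The right side of (3) is at most $C\sqrt{\log n}\,R_n(u)$. The following two-point argument, of the kind used by Cai, Low, & Xia (2013), shows that $R_n(u)$ is a lower bound.

**Proposition 1.** *Assume (A1), with normal errors of fixed variance independent of the design. Let $\beta_j$ be $r_j$-convex with $r_j\in\{1,2\}$, and let $u\in(0,1)$. There is a $\beta'$ that differs from $\beta$ only in its $j$th component, which is again $r_j$-convex, with the following property. Under one of $\beta$ and $\beta'$, any given estimator of the $j$th coefficient at $u$ has error at least $c'R_n(u)$ with probability at least $1/4$. The constant $c'>0$ does not depend on $\beta$, $u$ or $n$.*

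*Proof.* Put $\delta=R_n(u)/2$, $\rho=1/(n\delta^2)$ and $\rho_0=\min(u,1-u)$.

If $\rho\le\rho_0$, then $E_{r_j}(\beta_j;u,\rho)\ge\delta$. For $r_j=1$, the function rises by at least $\delta$ on one half of the window, say the right half. Replace it on $[u,1]$ by $\max\{\beta_j,\beta_j(u)+\delta\}$. For $r_j=2$, the chord over the window minus $\beta_j$ is concave, with maximum at least $2\delta$. Add to $\beta_j$ the multiple of this difference whose maximum is $2\delta$.

If $\rho>\rho_0$, say with $u\ge1/2$, add $\delta1\{t\ge u\}$ for $r_j=1$ and $\delta(t-u+\rho_0)_+/\rho_0$ for $r_j=2$.

In each case the perturbation preserves the shape. Its size is at least $\delta$ at $u$ and at most $2\delta$ everywhere, and its support has length at most $2\rho$. The Kullback–Leibler divergence is therefore $O(n\delta^2\rho)=O(1)$. Shrink the perturbation by a constant factor and apply Le Cam's two-point inequality. ■

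For mixed orders, Theorem 1 has no counterpart in the maximum norm.

**Proposition 2.** *Let $p=2$, $(r_1,r_2)=(1,5)$, $\tau=0$ and $T_{jl}=[0,\infty)$. Let $K$ be block diagonal with every block equal to $A=\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix}$. If $\varrho<1$ is close enough to one, the Lipschitz constant of $\Pi$ in the maximum norm is unbounded as $N\to\infty$.*

*Proof.* Put $\Phi(t)=\mathrm{diag}\{1_{[0,1/5]}(t),(1-t)_+^4\}$ for $t\ge0$. Consider the functions

$$\pi(t)+\sum_{i=1}^m\Phi(t/\varepsilon^i)c_i,\qquad t\in[0,1],$$

where $c_i\in\mathbb R^2$ and the components of $\pi$ are polynomials of degrees at most $0$ and $4$. For $x\in\mathbb R^2$, project $x1_{[0,\varepsilon]}$ onto this space in the inner product $\int f^tAg$.

Divide the normal equation for $c_i$ by $\varepsilon^i$. As $\varepsilon\to0$, the equations tend to a nonsingular block triangular system, with solution given by $\pi=0$ and

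$$\Big(\int\Phi A\Phi\Big)c_i=\Big(\int\Phi\Big)A\Big(x-\sum_{i'<i}c_{i'}\Big).$$

The residual at $t=0$ thus tends to $T^mx$, where $T=I-(\int\Phi A\Phi)^{-1}(\int\Phi)A$.

The matrix $T$ is continuous in $\varrho$ up to $\varrho=1$. There, with $\mu=1-(4/5)^5$, the vector $(1,1)$ is a left eigenvector with eigenvalue

$$-\frac{(1-\mu)^2}{5/9-\mu^2}=-1.037\ldots$$

So $\|T^m\|\to\infty$ for $\varrho$ near one, and the projections are unbounded in the maximum norm.

For fixed $m$ and $\varepsilon$, sample at $t=l/N$ and use discrete truncated powers. The normal equations converge as $N\to\infty$, so the discrete projections are also unbounded. The constraint matrix has full row rank, so each of these discrete spaces is spanned by a face of $\mathcal C$. The map $y\mapsto\Pi(Ky)$ agrees with the projection onto that space on an open set of $y$. ■

## 5. EXAMPLES AND DISCUSSION

Take $p=1$, $K=I$ and $\tau=0$. Then $\Pi$ is least squares over $r$-convex sequences. Theorem 1 gives $\|\Pi(\mu+\epsilon)-\mu\|_M\le C_r\|\epsilon\|_M$ for every such sequence $\mu$ and every error vector $\epsilon$. This extends the inequality of Yang & Barber (2019) from $r=1$ to all orders, with a constant in place of one.

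Next, assume (A1) and (A2) in a model with a Lipschitz monotone coefficient and a convex coefficient with a bounded second derivative. Use any number of knots between $(n/\log n)^{1/3}$ and $cn/\log n$, and any penalty with $h\le(\log n/n)^{1/3}$, including $\lambda=0$. One cone projection then attains the uniform rates $(\log n/n)^{1/3}$ and $(\log n/n)^{2/5}$, respectively, on compact subsets of $(0,1)$. These are the rates of Stone (1982) for the two degrees of smoothness. Inside an interval where the first coefficient is flat or the second is linear, the rate for that coefficient improves to $(\log n/n)^{1/2}$.

In Meyer's wage example the slope function is monotone and the intercept function is unrestricted. If both are Lipschitz, Theorem 3 covers this specification under (B1). The slope satisfies (3) even when the intercept is heavily undersmoothed.

The results have limits. They require equally spaced knots and $q\ge r_j$, and the constants are not explicit. The bound (3) weakens near the endpoints and does not protect against oversmoothing. Its logarithm is needed for uniform rates, but we have not determined whether it can be removed at a single point.

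## APPENDIX

Here constants depend only on $p,q,w,\kappa$, and intervals consist of integers. The adjoint of $\Delta$ is $(\nabla v)_l=v_{l-1}-v_l$. We write $\|\Delta^iv\|_E$ for the Euclidean norm of the differences that involve only values in $E$, and $\mathrm{TV}(v;E)$ for the total variation on $E$. The energy of $v$ on $E$ is

$$\mathcal E_E(v)=\|v\|_E+\tau^{1/2}\|\Delta^qv\|_E.$$

Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_M$. Summation by parts gives

$$\|v1_E\|_*\lesssim|E|^{1/2}\|v\|_{BV(E)}.\tag{8}$$

Newton's expansion and the equivalence of norms on polynomials give the discrete Sobolev inequality

$$\max_E|\Delta^iv|\lesssim|E|^{-i-1/2}\|v\|_E+|E|^{m-i-1/2}\|\Delta^mv\|_E,\qquad0\le i<m\le q+1.\tag{9}$$

If a real sequence has $m\ge1$ zeros, or $m$ sign changes, in $E$, then

$$\max_E|v|\le|E|^{m-1/2}\|\Delta^mv\|_E.\tag{10}$$

To see this, recall that a divided difference is a convex combination of divided differences at consecutive integers. So no $\Delta^iv$ with $i<m$ has one strict sign, and each is bounded by its total variation.

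Let $b=\max\{30(q+w),\lceil\tau^{1/(2q)}\rceil\}$. Partition $\{1,\ldots,N\}$ into *cells* with lengths in $[b,2b)$, using a single cell if $N<b$. We have $\tau\le b^{2q}$, and either $b$ is a constant or $b^{2q}\lesssim\tau$. Hence (9) implies

$$|E|^{1/2}\|v\|_{BV(E)}+\sum_{i=1}^q|E|^i\|\Delta^iv\|_E\lesssim\mathcal E_E(v)\qquad\text{if }|E|\le10b.\tag{11}$$

The next lemma is a discrete relative of Cartan's lower bound for polynomials.

**Lemma 2.** *Suppose that $G^*=\max_E|G|>2|E|^{r-1/2}\|\Delta^rG\|_E$. There is a set $Z\subset E$ of at most $2r$ points, including the ends of $E$, such that $G$ has constant sign on every interval disjoint from $Z$, and*

$$|G_l|\ge\frac{G^*}{2r}\Big(\frac{\mathrm{dist}(l,Z)}{|E|}\Big)^{r-1},\qquad l\in E.$$

*Proof.* Start with $Z$ empty, taking the distance to the empty set to be $|E|$. While the inequality fails somewhere, add to $Z$ a failing point with the smallest $|G_l|$. The set of failing points shrinks, so the chosen values $|G_l|$ are nondecreasing.

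Suppose that $r$ points $t_1,\ldots,t_r$ are chosen. Then $|G_{t_i}|<G^*/(2r)$, and

$$|G_{t_i}|<\frac{G^*}{2r}\Big(\frac{|t_i-t_{i'}|}{|E|}\Big)^{r-1}\qquad\text{for all }i'\ne i.$$

By Lagrange's formula, the polynomial $\pi$ interpolating $G$ at these points satisfies $\max_E|\pi|<G^*/2$. By (10), $\max_E|G-\pi|<G^*/2$, a contradiction. So fewer than $r$ points are chosen.

By (10) again, $G$ has fewer than $r$ sign changes. Add to $Z$ the ends of $E$ and each $l$ with $G_lG_{l+1}<0$. ■

**Lemma 3.** *Let $0\le m<q$, let $Q$ be a cell of length at least $b$, and let $Q'$ be $Q$ enlarged by $m$ indices on each side. Suppose that $G$ has constant sign on $Q$, and that $G+\tau\nabla^m\Delta^md=0$ at every point of $Q$ where $d\ne0$. Then*

$$\min_Q|G|\,\sum_{l\in Q}|d_l|\lesssim\tau X^2,\qquad X=\|\Delta^md\|_{Q'}+b^{-m}\|d\|_Q.$$

*Proof.* Let $\ell_1,\ell_2,\ldots$ be the lengths of the maximal runs in $Q$ on which $d\ne0$, and put $\nu=\sum_i\ell_i^{2m+1}$. We may assume $\nu>0$. On the $i$th run, place a smooth nonnegative bump of height comparable to $\ell_i^{2m}$, and let $v$ be the sum of these bumps. Then $\sum_l v_l\gtrsim\nu$ and $\|\Delta^mv\|^2\lesssim\nu$. The hypothesis gives $\langle v,G\rangle=-\tau\langle\Delta^mv,\Delta^md\rangle$, so

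$$\nu^{1/2}\min_Q|G|\lesssim\tau X.$$

It remains to show that $\sum_Q|d_l|\lesssim\nu^{1/2}X$. For $m=0$ this is the Cauchy–Schwarz inequality. If $d$ has fewer than $m$ zeros in $Q$, then $\nu\gtrsim b^{2m+1}$ and Cauchy–Schwarz again suffices.

Otherwise, cut $Q$ into intervals $E$, each containing between $m$ and $2m-1$ zeros of $d$. By (10), $\sum_E|d_l|\le|E|^{m+1/2}\|\Delta^md\|_E$. If $d$ is not identically zero on $E$, then $E$ contains a piece of a run of length $\gtrsim|E|$. The sum of $|E|^{2m+1}$ over these intervals is therefore $O(\nu)$. Cauchy–Schwarz completes the proof. ■

For an interval $J$ made of cells, let $J^\circ$ be $J$ without its first and last cells. The main estimate is the following.

**Lemma 4.** *Let $J$ be an interval made of cells. Suppose that $\mathbb R^p$-valued sequences $f,\varphi,H$ satisfy, on $J^\circ$ and for every $j$,*

$$(Kf+\tau\nabla^q\Delta^qf-\varphi)_j=\nabla^{r_j}H_j,\qquad H_j\,\Delta^{r_j}f_j=0.\tag{12}$$

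*Then $\|f1_J\|_*\lesssim\Lambda$, where $\Lambda=\mathcal E_J(f)+|J|^{1/2}\|\varphi\|_{BV(J)}$.*

*Proof.* We use induction on $p$, the case $p=0$ being empty. By (8) and (11), any bounded number of cells contributes $O(\Lambda)$. It is thus enough to treat the interval $J_0$ obtained by deleting two cells at each end of $J$.

*Step 1: blocks.* Put $\psi_l=A_l^{-1}\varphi_l$. By (K2) and (K3), $\|\psi\|_{BV(J)}\lesssim\|\varphi\|_{BV(J)}$. Define

$$e=f-\psi,\qquad g=Kf-\varphi,\qquad d_j=\Delta^{r_j}f_j,\qquad G_j=H_j-\tau\nabla^{q-r_j}\Delta^qf_j.$$

Then $\nabla^{r_j}G_j=g_j$ on $J^\circ$.

For an interval $B\subset J_0$ made of cells, let $B^+$ be $B$ with two cells added on each side. Set

$$s(B)=|B|^{1/2}\,\mathrm{TV}(\psi;B^+),\qquad y(B)=\|e\|_{B^+}+\tau^{1/2}\|\Delta^qf\|_{B^+}+s(B).$$

The quantity $y(B)$ increases with $B$. It satisfies $y(B)\lesssim\Lambda$ and $\sum_{Q\subset B}y(Q)^2\lesssim y(B)^2$, where the sum is over cells. Applying (11) on each $Q^+$ to $f$ minus a value of $\psi$ on $Q$ gives

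$$b^i\|\Delta^if\|_{B^+}\lesssim y(B),\qquad1\le i\le q.\tag{13}$$

Moreover, $g=Ke+(K\psi-A\psi)$ and $\|K\psi-A\psi\|_B\lesssim s(B)$. Hence $\|\Delta^{r_j}G_j\|_B\le\|g\|_B\le C_0y(B)$ for a constant $C_0$.

Call $B$ *flexible* if

$$\max_B|G_j|\le2C_0|B|^{r_j-1/2}y(B)\qquad\text{for every }j.$$

For flexible $B$, (9) gives

$$\max_B|\Delta^iG_j|\lesssim|B|^{r_j-i-1/2}y(B),\qquad0\le i<r_j.\tag{14}$$

Starting at the left end of $J_0$, repeatedly cut off the shortest flexible initial interval. This produces flexible blocks $B_1,\ldots,B_R$, and possibly a final block with no flexible initial interval. Every block, with its last cell removed, is empty or not flexible. Write $y_a=y(B_a)$ and $s_a=s(B_a)$. The sets $B_a^+$ have bounded overlap, so $\sum_as_a\lesssim\Lambda$.

*Step 2: decay across blocks.* We show that

$$\sum_{a=1}^Ry_a\lesssim\Lambda.\tag{15}$$

The argument is a weighted energy estimate, analogous to the exponential decay of inverses of band matrices (Demko, 1977). We may assume $R\ge10$.

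Fix $a_0$ and $0<\varepsilon\le1$, and put $\omega_a=e^{-\varepsilon|a-a_0|}$. Let $\zeta$ vanish before the middle third of $B_1$ and after the middle third of $B_R$. Let it equal $\omega_a$ between the middle thirds of $B_a$ and $B_{a+1}$. Within each middle third, join these values by a rescaled fixed smooth monotone profile. Put $\chi=\zeta^2$.

Let $\varepsilon_a=\varepsilon$ for $1<a<R$, and $\varepsilon_1=\varepsilon_R=1$. On $B_a$,

$$\zeta\lesssim\omega_a,\qquad|\Delta\zeta|\lesssim\varepsilon_a\omega_a,\qquad|\Delta^i\chi|\lesssim\varepsilon_a\omega_a^2|B_a|^{-i}\quad(1\le i\le q),$$

and $\zeta\gtrsim\omega_a$ if $1<a<R$. The differences of $\zeta$ and $\chi$ vanish within $2(q+w)$ of the ends of the blocks.

Since $H_jd_j=0$, we have $\sum_j\langle\chi d_j,H_j\rangle=0$. Substitute the definition of $G_j$ and sum by parts:

$$\sum_j\langle e_j,\nabla^{r_j}(\chi G_j)\rangle+\tau\sum_j\langle\Delta^{q-r_j}(\chi d_j),\Delta^qf_j\rangle=-\sum_j\langle\Delta\psi_j,\nabla^{r_j-1}(\chi G_j)\rangle.\tag{16}$$

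Put $U=\sum_a\omega_a^2(\varepsilon_ay_a^2+s_ay_a)$. We estimate the three sums in turn.

By the Leibniz rule and (14), $\|\nabla^{r_j}(\chi G_j)-\chi g_j\|_{B_a}\lesssim\varepsilon_a\omega_a^2y_a$. The first sum is therefore

$$\langle\chi e,g\rangle+O(U)=\langle\chi e,Ke\rangle+O(U)=\langle\zeta e,K(\zeta e)\rangle+O(U).$$

The last step uses the bandedness of $K$ and the bound on $\Delta\zeta$. By (K1), this is at least $\kappa^{-1}\|\zeta e\|^2-CU$.

The second sum is $\tau\|\zeta\Delta^qf\|^2+O(U)$. Indeed, the other Leibniz terms have $1\le i\le q-r_j$ differences on $\chi$, and (13) gives

$$\tau^{1/2}|B_a|^{-i}\|\Delta^{q-i}f\|_{B_a}\le b^{q-i}\|\Delta^{q-i}f\|_{B_a}\lesssim y_a.$$

For the right side, $\nabla^{r_j-1}G_j$ varies over $B_a$ by at most $|B_a|^{1/2}\|g\|_{B_a}$. Together with (14), this gives $|\nabla^{r_j-1}(\chi G_j)|\lesssim\omega_a^2|B_a|^{1/2}y_a$ throughout $B_a$. So the right side of (16) is $O(\sum_a\omega_a^2s_ay_a)=O(U)$.

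We conclude that

$$\sum_{1<a<R}\omega_a^2\sum_{l\in B_a}\big(|e_l|^2+\tau|(\Delta^qf)_l|^2\big)\lesssim U.$$

For $4\le a\le R-3$, the set $B_a^+$ lies in $B_{a-2}\cup\cdots\cup B_{a+2}$, where the weights are comparable. For the other six values of $a$, use $y_a\lesssim\Lambda$. Thus

$$\sum_a\omega_a^2y_a^2\le C\varepsilon\sum_a\omega_a^2y_a^2+C\sum_a\omega_a^2(s_ay_a+s_a^2)+C(\omega_1^2+\omega_R^2)\Lambda^2,$$

with $C$ independent of $\varepsilon$. Fix $\varepsilon$ small, and absorb the terms containing $y_a$ using Young's inequality. Taking square roots gives

$$y_{a_0}\lesssim\sum_ae^{-\varepsilon|a-a_0|}s_a+\big(e^{-\varepsilon(a_0-1)}+e^{-\varepsilon(R-a_0)}\big)\Lambda.$$

Summation over $a_0$ proves (15).

*Step 3: removing one component.* Let $B$ be any block, including the final one, and let $c_B$ be the value of $\psi$ at its first index. We show that

$$\|(f-c_B)1_B\|_*\lesssim y(B).\tag{17}$$

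We have $\mathcal E_B(f-c_B)\lesssim y(B)$. By (8) and (11), we may therefore discard a bounded number of cells.

Discard the last cell of $B$ and call the rest $E$. If $E$ is nonempty, it is not flexible. So for some $j$, with $r=r_j$,

$$G^*=\max_E|G_j|>2C_0|E|^{r-1/2}y(E).$$

Lemma 2 applies to $G_j$. Discard the cells that meet its set $Z$, and their neighbours. At most $2r$ intervals remain. Let $J'$ be one of them.

For $l\in J'$, let $\rho_l$ be one plus the distance from $l$ to the nearer end of $J'$. On each cell $Q\subset J'$, the sequence $G_j$ has constant sign, and

$$\min_Q|G_j|\gtrsim G^*(\rho_l/|E|)^{r-1}\qquad\text{for all }l\in Q.$$

Lemma 3 applies with $d=d_j$ and $m=q-r$, because $H_j=0$ wherever $d_j\ne0$. By (13), $X\lesssim b^{-q}y(Q)$, so $\tau X^2\lesssim y(Q)^2$. Summing over cells gives

$$\sum_{l\in J'}\rho_l^{r-1}|d_{jl}|\lesssim\frac{|E|^{r-1}y(E)^2}{G^*}\lesssim|J'|^{-1/2}y(B).$$

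Let $P_l$ be the discrete truncated power whose $r$th difference is the indicator of $l$, chosen to be supported on the side of $l$ facing the nearer end of $J'$. It is monotone, and $\|P_l\|_{BV(J')}\lesssim\rho_l^{r-1}$. Hence $v=\sum_{l\in J'}d_{jl}P_l$ satisfies $\|v\|_{BV(J')}\lesssim|J'|^{-1/2}y(B)$.

On $J'$, the sequence $(f-c_B)_j-v$ is a polynomial of degree less than $r$, with Euclidean norm $O(y(B))$. Applying (9) to this polynomial gives

$$\|(f-c_B)_j\|_{BV(J')}\lesssim|J'|^{-1/2}y(B).\tag{18}$$

By (8), this settles the $j$th component on $J'$.

Let $f'$ consist of the other components of $f-c_B$. Subtracting a constant changes none of the differences in (12). So $f'$ satisfies (12) on $(J')^\circ$, with $K$ replaced by its principal submatrix omitting component $j$, and with

$$\varphi'=\{A(\psi-c_B)\}_{-j}-K_{-j,j}(f-c_B)_j.$$

The submatrix satisfies (K1)–(K3). Extend $\varphi'$ from $(J')^\circ$ to $J'$ by constants. By (K2), (18) and the definition of $s(B)$,

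$$|J'|^{1/2}\|\varphi'\|_{BV(J')}\lesssim y(B).$$

The induction hypothesis gives $\|f'1_{J'}\|_*\lesssim y(B)$, which proves (17).

*Step 4: summation.* The step function $\sum_Bc_B1_B$ has $BV(J_0)$ norm at most $\|\psi\|_{BV(J)}$. By (8), its dual norm is $O(\Lambda)$. By (15) and (17), so is that of $\sum_B(f-c_B)1_B$, since the final block contributes $O(\Lambda)$. ■

*Proof of Theorem 1.* The map $\Pi$ is continuous and piecewise affine, with finitely many pieces. On the piece that is mapped into a given face of $\mathcal C$, its linear part is the symmetric matrix $S_V$ defined by

$$S_Va\in V,\qquad(K+\tau D^tD)S_Va-a\perp V,$$

where $V$ is the linear space parallel to the face. By following the segment from $z$ to $z'$, it suffices to prove the two bounds for each $S_V$.

Let $a$ equal $|I|^{-1/2}1_I$ in one component and zero in the others, and put $f=S_Va$. By symmetry,

$$|\langle a,S_Vz\rangle|\le\|f\|_*\|z\|_M.$$

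The space $V^\perp$ is spanned by the active constraint rows. Hence $f$ satisfies (12) with $\varphi=a$ outside the first and last cells, where $H_j$ is supported on the active indices. At those indices, $\Delta^{r_j}f_j=0$.

Write $\mathcal E$ for the energy on $\{1,\ldots,N\}$. By (K1), $\mathcal E(f)^2\lesssim\langle a,f\rangle\le\|f\|$, so $\mathcal E(f)\lesssim1$. Remove the cells containing the ends of $I$, which contribute $O(\mathcal E(f))$ to $\|f\|_*$ by (8) and (11). At most three intervals $J$ remain. On each, $a$ is constant and $|J|^{1/2}\|a\|_{BV(J)}\le1$. Lemma 4 gives $\|f\|_*\lesssim1$, which proves the first bound.

For the second bound, let $I$ be a single index. By (11), $\langle a,f\rangle\lesssim b_\tau^{-1/2}\mathcal E(f)$, so $\mathcal E(f)\lesssim b_\tau^{-1/2}$. Now $a$ vanishes on the remaining intervals, and Lemma 4 gives $\|f\|_*\lesssim b_\tau^{-1/2}$. ■
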